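# Singling Out a User: Tight Limits of Strong Market Alignment in Diverse Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

If AI providers are almost aligned with the average user, how badly can they treat a single one? Collina, Goel, Roth, and Shi show that under $\varepsilon$-approximate Strong Market Alignment, a user's equilibrium regret is at most $2\varepsilon$ times a *transfer factor*. This factor equals the number of users $n$ when providers weigh users equally. We determine how far the bound can be improved when users make yes/no decisions, have no private features, and have uniformly random preferences over $D$ states, and when providers share an observation that they are able to reveal.

With personalization, the factor $n$ is tight up to a constant. Without it, the answer depends on the number $L$ of *routes* open to a user: the number of providers times the number of message sequences she can send. If providers observe the state and $D\ge 2L$, the optimal transfer factor converges to exactly $(2L+1)2^L$ as $n$ grows. If their observation may be noisy, the worst-case regret is $\min\{n\varepsilon,\varepsilon^{1/(s+1)}\}$ with $s=\min\{L,D-1\}$, up to factors of $\log n$ and a function of $D$. In this regime, anonymity gives a guarantee that survives population growth, and personalization does not.

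## 1 Introduction

Collina, Goel, Roth, and Shi [2026], henceforth CGRS, ask when a market of self-interested AI providers serves each member of a diverse population. Their guarantees for anonymous models assume *Strong Market Alignment*: some providers have utilities within $\varepsilon$ of a weighted sum of the users' utilities. When providers can reveal what they know, user $i$ loses at most $2\varepsilon/\lambda_i^*$, where $\lambda_i^*$ is the largest weight such a provider places on her. Their experiments find that the transfer factor $1/\lambda_i^*$ grows with the number of users. Under equal weights it is $n$, so the guarantee is empty once $\varepsilon\ge 1/(2n)$.

Is this loss real? A provider who can recognize a user can withhold information from her alone, at almost no cost in average welfare. An anonymous provider has a harder task, because whatever he hides from her he also hides from everyone else who asks the same question. Those other users protect her.

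The protection is incomplete. If the market offers several ways to get advice, each can hide something different. Most users then find one whose omission is irrelevant to them, while the targeted user is hurt by all of them. We show that this is the worst that can happen, up to the factors stated below, and we compute its cost.

### 1.1 Our model and results

We use the personalized and anonymous games of CGRS with the following restrictions.

- Users have two actions and no private features. Their preferences over the $D$ states are independent and uniform.
- All providers observe the same feature and are able to reveal it.
- Strong Market Alignment holds with error $\varepsilon$, and each user has average weight at least $1/n$.

With $k$ providers and $m$ possible sequences of user messages, a user has $L=km$ routes. Let $s=\min\{L,D-1\}$. The table summarizes our results.

| | Transfer factor when providers observe the state | Worst-case regret over all features |
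|---|---|---|
| Personalized | $\Theta(n)$ | $\Theta(\min\{n\varepsilon,1\})$ |
| Anonymous | $\to(2L+1)2^L$ as $n\to\infty$, if $D\ge 2L$ | $\min\{n\varepsilon,\varepsilon^{1/(s+1)}\}$, up to $O_D(\log n)$ |

The upper bounds hold with high probability over the population, and the lower bounds with at least constant probability.

- In the personalized game, the factor $n$ cannot be improved by more than a constant, however diverse the other users are (Theorem 3.1).
- In the anonymous game with an observed state, the limiting transfer factor is exactly $(2L+1)2^L$ (Theorems 4.1 and 4.5). If users send no messages, it is 6 for a monopoly, 20 for a duopoly, and 56 for three providers. Given enough states, about $\log_2 n$ routes bring it back to $\Omega(n/\log n)$. A single provider can create that many routes from about $\log_2\log_2 n$ bits of user input.
- With noisy features, no transfer factor independent of $n$ exists, and the optimal exponent of $\varepsilon$ is $1/(s+1)$ (Theorems 4.2 and 4.6). If users send no messages and $D>k$, this is $1/(k+1)$. Each additional competitor therefore weakens the worst-case guarantee.
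- The anonymous guarantees extend to a new yes/no user with arbitrary preferences and a small effect on providers' utilities, even though no provider is aligned with her (Theorem 5.1).

The separation of CGRS in favor of personalization concerns markets that satisfy only *Weak* Market Alignment, and our results do not contradict it. They show that under approximate Strong Market Alignment, in large diverse populations, the ranking of the two games reverses. Appendix A gives upper bounds for more actions and for differently informed providers.

### 1.2 Related Work

**Alignment via competition.** The model comes from Collina et al. [2025] and CGRS, and builds on Bayesian persuasion [Kamenica and Gentzkow, 2011]. Gradwohl et al. [2022] also study a receiver who consults one of several senders. The best previous individual guarantee we know for our setting is Theorem 4.3 of CGRS, whose deviation argument we reuse in Lemma 2.3. Yachbes and Tardos [2026] bound receiver utility against one misaligned sender in a bit-guessing model. Kang [2026] shows that user diversity governs the statistical efficiency of personalized alignment, a different role from the one it plays here.

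**Public and private signals.** The idea that one audience can discipline what a sender tells another goes back to Farrell and Gibbons [1989]. Dughmi and Xu [2017] and Candogan and Strack [2021] quantify how much a *sender* gains from private signals or menus. We bound what the worst-off *receiver* loses, as a function of menu size. Splitting a signal into two-point pieces that preserve the receiver's indifference, as in Lemma 4.4, is a standard device [Kolotilin, Corrao, and Wolitzky, 2025].

**Average and worst-case decision loss.** The two extreme exponents have known analogues. For one predictor, a square root relates squared error to worst-case decision loss; see Hu and Wu [2024] for a tight version for calibration. For unrestricted menus, the exponent $1/D$ follows from a Lipschitz argument like Vitale's [1985] comparison of norms on support functions. To our knowledge, the intermediate exponents, the exact factor $(2L+1)2^L$, and the reduction of an adaptive conversation to $L$ pairs of posteriors are new.

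## 2 Preliminaries

**Players and information.** There are $n\ge2$ users and $k\ge1$ providers. The state $y$ lies in a set $\mathcal Y$ of size $D\ge2$. Every provider observes the same feature $x$ from a finite set, with posterior $p_x\in\Delta(\mathcal Y)$. Providers *observe the state* if $x=y$. Users observe nothing before the conversation.

**Actions and utilities.** User $i$ chooses $a_i\in\{0,1\}$ and receives $u_i(a_i,y)\in[0,1]$. Her *type* is
$$\theta_i=u_i(1,\cdot)-u_i(0,\cdot)\in[-1,1]^{\mathcal Y}.$$
In a *random population*, types are independent and uniform on this cube. We write $\operatorname{vol}$ for the uniform probability measure on the cube. A type is *contested* if one of its coordinates is at least $1/2$ and another is at most $-1/2$. A uniform type is contested with probability at least $\max\{1/8,\,1-2(3/4)^D\}$.

Provider $j$ receives $u_j^P(a,y)$, where $a=(a_1,\dots,a_n)$. Average welfare is $W(a,y)=\frac1n\sum_iu_i(a_i,y)$, and $W(a\mid x)$ is its expectation given $x$.

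**The game.** Providers simultaneously commit to conversation rules, which map the feature and the transcript so far to a distribution over next messages. A provider commits to one rule per user in the *personalized game*, and to a single rule in the *anonymous game*. Each user sees the rules available to her, picks one provider, converses, and acts. She does all of this optimally, breaking ties by a fixed deterministic rule. Equilibrium means pure Nash equilibrium among the providers.

A conversation has a fixed finite sequence of turns with finite alphabets, which may differ between the two sides. The provider speaks last, and his last alphabet is large enough to name $x$.

**Definition 2.1 (Routes).** A *route* is a provider together with a sequence of user messages. If there are $m$ such sequences, there are $L=km$ routes. We write
$$s=\min\{L,D-1\},\qquad \kappa_L=(2L+1)2^L.$$

The case $m=1$ is the signaling format of the counterexamples in CGRS.

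**Benchmark.** Here the benchmark of CGRS is the utility a user would get by learning $x$. Her *regret* $r_i$ is this benchmark minus her expected utility, and $\bar r=\frac1n\sum_i r_i$. A user *errs* at $x$ if her action is suboptimal under $p_x$, which costs her $|\theta_i\cdot p_x|$. In an anonymous profile, regret depends only on type. We write it as $r(\theta)$, which is defined for every type, whether or not it occurs in the population.

**Definition 2.2 ($\varepsilon$-aligned market).** A market is *$\varepsilon$-aligned* if there are a nonempty set $T$ of providers, weights $\lambda_{j,i}\ge0$, and constants $c_j$ such that
$$\Big|u_j^P(a,y)-\sum_i\lambda_{j,i}u_i(a_i,y)-c_j\Big|\le\varepsilon\quad\text{for all } j\in T \text{ and all } a,y,$$
and $\frac1{|T|}\sum_{j\in T}\lambda_{j,i}\ge\frac1n$ for every user $i$.

This is Strong Market Alignment with a quantitative coverage requirement. Providers outside $T$ are arbitrary. We let provider utilities leave $[0,1]$, since rescaling them changes neither the equilibria nor the ratios $\varepsilon/\lambda_{j,i}$.

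The *transfer factor* of a population, in either game, is the least $\kappa$ such that $r_i\le2\varepsilon\kappa$ for every user, in every equilibrium of every $\varepsilon$-aligned market with $x=y$, over all $\varepsilon>0$ and all priors.

**Lemma 2.3.** *In either game, every equilibrium of an $\varepsilon$-aligned market has $\bar r\le2\varepsilon$. In particular, $r_i\le 2n\varepsilon$ for every $i$.*

*Proof.* If $j\in T$ deviates to revealing $x$ to everyone, every user attains her benchmark. The deviation is unprofitable, so $\sum_i\lambda_{j,i}r_i\le2\varepsilon$. Average over $j\in T$. ∎

**Forcing regret.** In our lower bounds all providers have the same utility, and it is within $\varepsilon$ of $W$. Such a market *forces* regret $h$ on a user if some profile maximizes the providers' common payoff, and she has regret at least $h$ in every maximizing profile.

Maximizing profiles are equilibria, and for $k=1$ they are the only equilibria. For $k\ge2$ there can be others, such as full revelation by everyone, but every provider likes them strictly less.

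**Lemma 2.4 (Forcing).** *Consider a profile of either game that induces a deterministic action vector $a^*(x)$ at each feature. Suppose the features are partitioned into blocks $X_l$ such that:*

1. *There are functions $g_l:\mathcal Y\to\mathbb R$ with $\mathbb E[g_l(y)\mid x]=\mathbb 1[x\in X_l]$ and $\sum_l|g_l(y)|\le\Gamma$ for every $y$.*
2. *On each block, each user either never errs or always takes the same action.*
3. *At each $x$, the welfare loss $\max_aW(a\mid x)-W(a^*(x)\mid x)$ is less than $2\varepsilon/\Gamma$.*

*Then some $\varepsilon$-aligned market forces on every user the regret she has in this profile. If $x=y$, singleton blocks satisfy the first two conditions with $\Gamma=1$.*

*Proof.* Let $A_l=\{a^*(x):x\in X_l\}$. Let $\sigma_l(a)$ be $1$ on $A_l$ and $-1$ elsewhere. Give every provider the utility
$$W(a,y)+\frac{\varepsilon}{\Gamma}\sum_lg_l(y)\sigma_l(a).$$
This market is $\varepsilon$-aligned with all weights equal to $1/n$.

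In any profile, actions are independent of $y$ given $x$. Given $x\in X_l$, the expected payoff from $a$ is therefore $W(a\mid x)+\varepsilon\sigma_l(a)/\Gamma$. By condition 3, $a^*(x)$ strictly beats every $a\notin A_l$. By condition 2, it weakly beats every $a\in A_l$.

So the given profile is maximizing, and every maximizing profile has $a\in A_l$ almost surely on $X_l$. A user who errs somewhere on $X_l$ has the same action in all vectors of $A_l$, so she makes the same errors in every maximizing profile. For the last claim, take the $g_l$ to be indicators of states. ∎

## 3 The Personalized Game

With personalization, the other users offer no protection. Providers can inform all of them and say nothing to the target, which costs only a $1/n$ share of her stake in average welfare. The bound $2n\varepsilon$ is therefore tight up to a constant.

**Theorem 3.1.** *Suppose user 1 is contested and the other types are arbitrary. In the personalized game:*

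*(a) Some $(1/n)$-aligned market with $x=y$ forces regret $1/4$ on user 1. The transfer factor thus lies between $n/8$ and $n$.*

*(b) For every $\varepsilon>0$, some feature and $\varepsilon$-aligned market force regret $\min\{n\varepsilon,1\}/6$ on user 1.*

*Proof.* Name the states so that $\theta_1(0)\ge1/2$ and $\theta_1(1)\le-1/2$. In both parts, providers reveal $x$ to everyone except user 1, who learns nothing.

For (a), let $x=y$ be uniform on $\{0,1\}$. User 1 has regret at least $1/4$, and the welfare loss at each state is at most $1/n$. Apply Lemma 2.4.

For (b), write $\mathbf 1_y$ for the point mass at $y$, and let $v=\mathbf 1_0-\mathbf 1_1$. Then $1\le\theta_1\cdot v\le2$. Let $c$ be the distribution on $\{0,1\}$ with $\theta_1\cdot c=0$. Both of its masses are at least $1/3$.

Put $h=\min\{n\varepsilon,1\}/3$, and take two equally likely features with posteriors $c\pm hv$. User 1 has regret at least $h/2$. The welfare loss at each feature is at most $2h/n<2\varepsilon$. Apply Lemma 2.4 with one block and $g_1=1$. ∎

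## 4 The Anonymous Game

We first show how anonymous providers can still single out a user. We then show that they cannot do substantially more. Define
$$\operatorname{cut}(b,b')=\min\{|b|,|b'|\}\cdot\mathbb 1[bb'<0].$$

### 4.1 Lower bounds

All of our constructions use one kind of profile. Take $\ell\le L$ disjoint pairs of features $\{x_l^+,x_l^-\}$, and let $x$ be uniform on these $2\ell$ features. Label the routes with $1,\dots,\ell$, using every label at least once.

In the *hiding profile*, providers send fixed messages until their last turn. On a route labeled $l$ they then report $x$, except that they report $x_l^+$ in place of $x_l^-$. Each route hides one distinction, so
$$r(\theta)=\frac1{2\ell}\min_{l\le \ell}\operatorname{cut}\big(\theta\cdot p_{x_l^+},\ \theta\cdot p_{x_l^-}\big).\tag{1}$$
A user errs only if all $\ell$ distinctions matter to her.

**Theorem 4.1.** *Suppose providers observe the state.*

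*(a) Fix $L$, $D\ge2L$, and $\delta\in(0,1)$, and let $\varepsilon=(1+\delta)/(4L\kappa_L)$. With probability tending to 1 as $n\to\infty$, a random population admits a prior and an $\varepsilon$-aligned market that force regret $\frac{1-\delta}{1+\delta}\cdot2\varepsilon\kappa_L$ on some user.*

*(b) Let $\ell=\lceil\log_2n\rceil+7$ and suppose $L\ge\ell$. Fix a type $\theta_1$ with $\ell$ coordinates at least $1/2$ and $\ell$ coordinates at most $-1/2$, and draw the other types independently and uniformly. With probability at least $0.99$, some prior and $(1/n)$-aligned market force regret $1/(4\ell)$ on user 1.*

*Proof.* For (a), use the hiding profile on $L$ disjoint pairs of states. Let $Z(\theta)$ be the smallest of the $2L$ magnitudes $|\theta(y)|$ if $\theta$ has opposite signs on every pair, and $0$ otherwise. By (1), $r(\theta)=Z(\theta)/(2L)$. The signs and magnitudes of a uniform type are independent, so
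$$\mathbb E Z=2^{-L}\cdot\frac1{2L+1}=\frac1{\kappa_L}.$$

Almost surely, a user with $Z>0$ errs only at the state where her magnitude is smallest, and loses $Z$ there. By symmetry and the law of large numbers, the welfare loss at each of the $2L$ states converges to $1/(2L\kappa_L)$, which is less than $2\varepsilon$.

Also, $Z\ge1-\delta$ has positive probability. So with probability tending to 1, some user has regret at least
$$\frac{1-\delta}{2L}=\frac{1-\delta}{1+\delta}\cdot2\varepsilon\kappa_L.$$
Apply Lemma 2.4.

For (b), match the $\ell$ large positive coordinates of $\theta_1$ with the $\ell$ large negative ones, and use the hiding profile on these pairs. User 1 has regret at least $1/(4\ell)$. Each other user has opposite signs on every pair with probability $2^{-\ell}\le1/(128n)$. So with probability at least $0.99$ nobody else errs, and the welfare loss at each state is at most $1/n$. Apply Lemma 2.4. ∎

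Noisy features allow finer targeting. Providers can hide distinctions that lie within distance about $h$ of the target's indifference hyperplane. If $s$ such distinctions sit at linearly independent points, only about an $h^s$ fraction of users care about all of them, and each of those users loses about $h$.

**Theorem 4.2.** *Let $\varepsilon\in(0,1]$. Fix a contested type $\theta_1$, and draw the other types independently and uniformly. With probability at least $0.99$, some feature and $\varepsilon$-aligned market force regret*
$$\frac1{400s}\min\big\{n\varepsilon,\ \varepsilon^{1/(s+1)}\big\}$$
*on user 1 in the anonymous game.*

*Proof.* Name the states $0,\dots,D-1$ so that $\theta_1(0)\ge1/2$ and $\theta_1(1)\le-1/2$. Let $v$ and $c_1=c$ be as in the proof of Theorem 3.1. For $2\le l\le s$, let
$$c_l=\tfrac15\mathbf 1_l+\tfrac45\big(z_l\mathbf 1_0+(1-z_l)\mathbf 1_1\big),\qquad z_l=\frac{|\theta_1(1)|-\theta_1(l)/4}{\theta_1(0)+|\theta_1(1)|}\in\big[\tfrac18,\tfrac78\big].$$
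Each $c_l$ satisfies $\theta_1\cdot c_l=0$ and has mass at least $1/10$ on each of the states $0$ and $1$.

Put $h=\min\{n\varepsilon,\varepsilon^{1/(s+1)}\}/200$. For $l\le s$, give feature $x_l^\pm$ the posterior $c_l\pm hv$, and use the hiding profile. By (1), user 1 has regret at least $h/(2s)$. It remains to check the conditions of Lemma 2.4 for the blocks $\{x_l^+,x_l^-\}$.

For condition 1, take $g_l(y)=5\cdot\mathbb 1[y=l]$ for $l\ge2$, and $g_1=1-\sum_{l\ge2}g_l$. These have the required conditional expectations, with $\Gamma=9$.

For condition 2, a user on a route labeled $l$ takes the same action throughout block $l$. She learns $x$ on every other block.

For condition 3, a user who errs must have $|\theta\cdot c_l|\le h|\theta\cdot v|\le2h$ for every $l$. Her loss at any feature is then at most $4h$. Expose the coordinates of a uniform type in the order $0,1,\dots,s$. Since $c_l$ is supported on $\{0,1,l\}$ and has mass at least $1/5$ on $l$, the $l$th inequality holds with conditional probability at most $10h$.

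By Markov's inequality, with probability at least $0.99$ at most $100n(10h)^s$ of the other users err. The welfare loss at each feature is then at most
$$\frac{4h}n+40(10h)^{s+1}\le0.02\varepsilon+0.1\varepsilon<\frac{2\varepsilon}9.\qquad∎$$

### 4.2 Matching upper bounds

General rules can be randomized and adaptive, and can pool many features at once. We show that whenever one type is hurt, the market behaves like a mixture of hiding profiles with at most $L$ pairs each.

Fix an anonymous profile, and view the user's problem as a tree. At the root she picks a provider, and below it lie his transcripts. For a leaf $\pi$, let $w_\pi(x)$ be the probability that the feature is $x$ and the provider sends his messages in $\pi$, given that she sends hers. The regret contributed by this leaf is
$$r_\pi(\theta)=\min\Big\{\sum_xw_\pi(x)(\theta\cdot p_x)^+,\ \sum_xw_\pi(x)(\theta\cdot p_x)^-\Big\}.\tag{2}$$
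We obtain $r(\theta)$ from the leaves by taking minima at the user's choices and sums at the provider's turns.

The leaves reached by any deterministic user strategy satisfy $\sum_\pi\sum_xw_\pi(x)=1$. It follows that $r$ is 1-Lipschitz in $\|\cdot\|_\infty$. It is also positively homogeneous.

**Lemma 4.3.** *Let $(Z_e)$ be a finite family of nonnegative functions of the type. Suppose each leaf has weights $\nu_{\pi,e}\ge0$ with $r_\pi\ge\sum_e\nu_{\pi,e}Z_e$. Suppose the leaves reached by every deterministic user strategy have total weight $\sum_\pi\sum_e\nu_{\pi,e}\ge H>0$. Then there is a random nonempty set $E$ of at most $L$ indices, whose law does not depend on $\theta$, such that*
$$r(\theta)\ge H\cdot\mathbb E\Big[\min_{e\in E}Z_e(\theta)\Big]\quad\text{for all }\theta.$$

*Proof.* Set $\nu(\pi)=\sum_e\nu_{\pi,e}$, and extend $\nu$ to the tree by the same minima and sums that define $r$. At the root, $\nu\ge H$. Let $L_\omega$ be the number of sequences of user choices remaining at node $\omega$, and let $r_\omega$ be the regret at that node.

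For each node with $\nu(\omega)>0$, we construct a random set $E_\omega$ of size at most $L_\omega$ such that
$$r_\omega\ge\nu(\omega)\,\mathbb E\big[\min_{e\in E_\omega}Z_e\big].$$

- At a leaf, pick one index $e$ with probability $\nu_{\pi,e}/\nu(\pi)$.
- At a provider's turn, pick a child $\omega'$ with probability $\nu(\omega')/\nu(\omega)$ and use its set. The children's inequalities add, and $L_{\omega'}=L_\omega$.
- At a user's choice, every child has $\nu(\omega')\ge\nu(\omega)$. Draw a set for each child and take their union, which has size at most $\sum_{\omega'}L_{\omega'}=L_\omega$. The inequality holds because a minimum of expectations is at least the expectation of the minimum.

At the root, $L_\omega=L$. ∎

Call $e=(P,Q)=(\alpha p_x,(1-\alpha)p_{x'})$, with $\alpha\in(0,1)$, a *balanced pair* for $\theta_0$ with *margin* $t_e>0$ if
$$\theta_0\cdot P=t_e=-\theta_0\cdot Q.$$
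For such a pair, let $Z_e(\theta)=\operatorname{cut}(\theta\cdot P,\theta\cdot Q)/t_e$.

**Lemma 4.4.** *Let $h=r(\theta_0)$ and $0\le\tau<h$. There is a random nonempty set $E$ of at most $L$ balanced pairs for $\theta_0$, each with margin at least $\tau$, such that*
$$r(\theta)\ge(h-\tau)\,\mathbb E\Big[\min_{e\in E}Z_e(\theta)\Big]\quad\text{for all }\theta.$$

*Proof.* Fix a leaf and write $w=w_\pi$. Let $b_x=|\theta_0\cdot p_x|$, and let $S^+$ and $S^-$ be the two sums in (2) at $\theta_0$. If either sum is zero, give this leaf no weight.

Otherwise, any $x,x'$ with $\theta_0\cdot p_x>0>\theta_0\cdot p_{x'}$ determine one balanced pair $e$. It satisfies $\alpha b_x=(1-\alpha)b_{x'}=t_e$. Give it the weight
$$\nu_e=\frac{w(x)b_x\cdot w(x')b_{x'}}{\max\{S^+,S^-\}}.$$
These weights sum to $\min\{S^+,S^-\}=r_\pi(\theta_0)$.

Taking $\nu_e/t_e$ units of pair $e$ uses mass $\nu_e/b_x$ of $x$ and mass $\nu_e/b_{x'}$ of $x'$. Summed over all pairs, the mass used at any feature is at most its weight under $w$. This has two consequences.

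First, for every $\theta$, each of the two sums in (2) is at least $\sum_e(\nu_e/t_e)\operatorname{cut}(\theta\cdot P,\theta\cdot Q)$. Hence $r_\pi\ge\sum_e\nu_eZ_e$.

Second, $\sum_e\nu_e/t_e\le\sum_xw(x)$. Discarding all pairs of margin below $\tau$ therefore removes weight at most $\tau\sum_xw(x)$.

After discarding, every deterministic strategy reaches total weight at least $h-\tau$. Apply Lemma 4.3 to the remaining pairs. ∎

When providers observe the state, the $L$ pairs are edges of a graph on the states. A perfect matching, as used in Theorem 4.1, turns out to be the worst graph.

**Theorem 4.5.** *Let $\delta\in(0,1)$. With probability at least $1-D^{2L}\exp(-\delta^2n/(2\kappa_L))$, a random population has the following property. For every prior with $x=y$, every anonymous profile, and every type $\theta_0$,*
$$r(\theta_0)\le\frac{\kappa_L}{1-\delta}\,\bar r.$$

*Proof.* Let $G$ be a bipartite graph whose vertex set $V$ consists of states, with between 1 and $L$ edges and no isolated vertices. Define $Z_G(\theta)=\min_{y\in V}|\theta(y)|$ if $\theta$ has opposite signs across every edge, and $Z_G(\theta)=0$ otherwise.

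If $G$ has $c$ components, uniform signs are opposite across every edge with probability $2^{c-|V|}$. This is at least $2^{-L}$, because a spanning forest has $|V|-c\le L$ edges. Independently of the signs, the smallest magnitude has mean $1/(|V|+1)\ge1/(2L+1)$. Thus $\mathbb EZ_G\ge1/\kappa_L$.

There are at most $D^{2L}$ such graphs, and $Z_G\in[0,1]$. By the Chernoff and union bounds, with the stated probability,
$$\frac1n\sum_iZ_G(\theta_i)\ge\frac{1-\delta}{\kappa_L}\quad\text{for every }G.$$

Now suppose $r(\theta_0)>0$, and apply Lemma 4.4 with $\tau=0$. Each pair has the form $(\alpha\mathbf 1_y,(1-\alpha)\mathbf 1_{y'})$. Since $\|\theta_0\|_\infty\le1$, its margin is at most $\min\{\alpha,1-\alpha\}$. Hence $Z_e(\theta)\ge\operatorname{cut}(\theta(y),\theta(y'))$.

The pairs in $E$ form a graph $G$, which is bipartite by the signs of $\theta_0$, and $\min_{e\in E}Z_e\ge Z_G$. Averaging the inequality of Lemma 4.4 over the users gives $\bar r\ge r(\theta_0)(1-\delta)/\kappa_L$. ∎

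For noisy features, we need the volume of the types that care about all $L$ pairs. Fixing the sign of a type on all $2L$ posteriors could cost more than $L$ factors of $h$. We save the extra factors by letting each pair be separated in either orientation.

**Theorem 4.6.** *Let $\rho=14sD\ln(2n+1)/n$. With probability at least $1-1/n$, a random population has the following property. For every feature, every anonymous profile, and every type $\theta_0$,*
$$r(\theta_0)\le4sD\cdot\max\Big\{(32\bar r)^{1/(s+1)},\ (32\rho)^{1/s}\Big\}.$$

*Proof.* **Step 1: the population represents simple sets.** If $L<D-1$, let $\mathcal B$ consist of the intersections of $L$ sets of the form $(H_1\cap H_2)\cup(H_3\cap H_4)$, where the $H_i$ are closed halfspaces. Otherwise, let $\mathcal B$ consist of the intersections of $2D$ closed halfspaces.

Either family is given by a fixed Boolean formula in at most $4s$ halfspaces. By Sauer's lemma, it induces at most $S=(2n+1)^{4s(D+1)}$ subsets on any $2n$ points.

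Let $\hat P(B)$ be the fraction of users with type in $B$. The relative Vapnik–Chervonenkis inequality [Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1] says that with probability at least $1-1/n$, every $B\in\mathcal B$ satisfies
$$\operatorname{vol}(B)-\hat P(B)\le\zeta\sqrt{\operatorname{vol}(B)},\qquad\text{where }\zeta^2=\frac{4(\ln S+\ln4n)}{n}\le2\rho.$$
Since $\zeta\sqrt{\operatorname{vol}(B)}\le(\zeta^2+\operatorname{vol}(B))/2$, on this event
$$\hat P(B)\ge\operatorname{vol}(B)/2-\rho\quad\text{for every }B\in\mathcal B.\tag{3}$$
Assume (3), and let $h=r(\theta_0)>0$.

**Step 2: the case $s=L<D-1$.** Put $\eta=1/(2LD)$ and $q=\eta h/2$. Apply Lemma 4.4 with $\tau=h/2$, and fix a realization of $E$. The set
$$B_E=\{\theta:Z_e(\theta)\ge\eta/2\text{ for all }e\in E\}$$
belongs to $\mathcal B$. We claim that $\operatorname{vol}(B_E)\ge q^L/2$.

Consider the linear map $\Phi(\theta)=(\theta\cdot(P_e+Q_e))_{e\in E}$, and let
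$$K=\{\theta\in[-1,1]^{\mathcal Y}:\|\Phi(\theta)\|_\infty\le q\}.$$
The set $K$ is convex and symmetric, and it contains $\theta_0$ because $\Phi(\theta_0)=0$.

Each $P_e+Q_e$ is a probability vector, so the image $I$ of the cube under $\Phi$ lies in $[-1,1]^E$. By the Brunn–Minkowski inequality, the density $f$ of $\Phi(\theta)$ on the range of $\Phi$ is log-concave. It is also even, so $f(qz)\ge f(z)$ for all $z$. Therefore
$$\operatorname{vol}(K)\ge\Pr[\Phi(\theta)\in qI]=q^{\operatorname{rank}\Phi}\int_If(qz)\,dz\ge q^L.$$

For $e\in E$, let $\psi_e(\theta)=\theta\cdot(P_e-Q_e)/(2t_e)$, so that $\psi_e(\theta_0)=1$. By convexity,
$$\eta\theta_0+(1-\eta)\big(K\cap\{\psi_e\ge0\}\big)\subseteq K\cap\{\psi_e\ge\eta\}.$$
By symmetry, the inequality $|\psi_e|\ge\eta$ thus holds on at least a fraction $(1-\eta)^D\ge1-1/(2L)$ of $K$. By a union bound, it holds for all $e\in E$ on at least half of $K$.

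Take $\theta$ in this half. The numbers $\theta\cdot P_e$ and $\theta\cdot Q_e$ equal
$$\tfrac12\,\theta\cdot(P_e+Q_e)\ \pm\ t_e\psi_e(\theta).$$
The first term has magnitude at most $q/2\le\eta t_e/2$, and the second has magnitude at least $\eta t_e$. So the two numbers have opposite signs and magnitudes at least $\eta t_e/2$. Hence $\theta\in B_E$, which proves the claim.

Lemma 4.4 and (3) now give
$$\bar r\ge\frac h2\cdot\frac\eta2\cdot\mathbb E[\hat P(B_E)]\ge\frac q2\Big(\frac{q^s}4-\rho\Big),\qquad q=\frac h{4sD}.$$

**Step 3: the case $s=D-1$.** Scaling $\theta_0$ up only increases its regret, so assume $|\theta_0(y_0)|=1$ for some state $y_0$. Put $q=h/4$, and let
$$B=\big\{\gamma\theta_0+z:\ \gamma\in[\tfrac12,\tfrac34],\ z(y_0)=0,\ \|z\|_\infty\le q\big\}.$$
This set lies in the cube, belongs to $\mathcal B$, and has volume $q^s/8$. By homogeneity and the Lipschitz property, $r\ge h/2-q=q$ on $B$. By (3),
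$$\bar r\ge q\,(q^s/16-\rho).$$

In both cases $h\le4sDq$, and either $q^s\le32\rho$ or $\bar r\ge q^{s+1}/32$. This proves the theorem. ∎

**Corollary 4.7.** *Consider the anonymous game with a random population.*

*(a) For fixed $L$ and $D\ge2L$, the transfer factor converges in probability to $(2L+1)2^L$ as $n\to\infty$.*

*(b) With probability at least $1-1/n$, in every equilibrium of every $\varepsilon$-aligned market, every user has regret $O_D(\log n)\cdot\min\{n\varepsilon,\varepsilon^{1/(s+1)}\}$. For each $\varepsilon\in(0,1]$, with probability at least $0.1$, some $\varepsilon$-aligned market forces regret $\min\{n\varepsilon,\varepsilon^{1/(s+1)}\}/(400s)$ on a user.*

*Proof.* Part (a) follows from Lemma 2.3 and Theorems 4.1(a) and 4.5.

For the upper bound in (b), use Lemma 2.3 if $n\varepsilon\le\varepsilon^{1/(s+1)}$. Otherwise $n^{-1/s}<\varepsilon^{1/(s+1)}$, and Theorem 4.6 with $\bar r\le2\varepsilon$ gives the bound. The lower bound is Theorem 4.2, since user 1 is contested with probability at least $1/8$. ∎

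## 5 Robustness to New Users

CGRS also study an entrant who perturbs the providers' utilities, and they give no guarantee for the entrant herself. Theorems 4.5 and 4.6 apply to every type, so in the anonymous game a diverse population protects her too.

Start with an $\varepsilon$-aligned market. Add a yes/no user $n+1$ with an arbitrary type and no private features. Change provider $j$'s utility to
$$(1-\beta_j)\,u_j^P+\beta_j\,f_j(a_{n+1},y),$$
where $0\le\beta_j\le\beta<1$ and $f_j$ takes values in $[0,1]$.

**Theorem 5.1.** *Suppose the original population has the property in Theorem 4.6, or has the property in Theorem 4.5 and $x=y$. In every equilibrium of the augmented anonymous game, all $n+1$ users satisfy the corresponding bound with $\bar r$ replaced by $2\varepsilon+\beta/(1-\beta)$.*

*In the personalized game, for every $\beta\in(0,1)$, some augmentation of a $0$-aligned market has an equilibrium in which the entrant learns nothing.*

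*Proof.* Divide provider $j$'s utility by $1-\beta_j$. The deviation in Lemma 2.3 then gives $\sum_{i\le n}\lambda_{j,i}r_i\le2\varepsilon+\beta/(1-\beta)$ for each $j\in T$. Average over $T$ to bound the mean regret of the original users, and apply the assumed property.

For the second claim, take $u_j^P=W$, $\beta_j=\beta$, and $f_j=1-u_{n+1}$. Revealing $x$ to the original users and nothing to the entrant maximizes both terms of every provider's payoff. ∎

## A Beyond Two Actions and Shared Features

With an observed state, a transfer factor independent of $n$ and $D$ exists for any number of actions, once the population is large enough. For more than two actions, we do not determine its exact value or the optimal exponent under noisy features.

**Proposition A.1.** *Suppose $x=y$, each user has $A\ge2$ actions, and utility tables are independent and uniform on $[0,1]^{A\times\mathcal Y}$. Let $\kappa'=(2AL+1)3^L$. With probability at least $1-D^{2L}e^{-n/(8\kappa')}$, every prior, anonymous profile, and table $u_0\in[0,1]^{A\times\mathcal Y}$ satisfy $r(u_0)\le4\kappa'\bar r$.*

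*Proof.* Color each state by an action that is optimal for $u_0$. Consider a leaf of total mass $M>0$, and let $M^*$ be the mass of its heaviest color. Then $r_\pi(u_0)\le M-M^*$.

Give each unordered pair $e=\{y,y'\}$ of differently colored states the weight $w_\pi(y)w_\pi(y')/M$. These weights sum to at least $(M-M^*)/2$, and the pairs containing $y$ have total weight at most $w_\pi(y)$.

For a table $u$, let $\mathrm{gap}(y)$ be the difference between its best and second-best payoffs at $y$. Let $Z_e(u)$ be the smaller gap on $e$ if the best actions at its two states differ, and $0$ otherwise. Any single action loses at least $Z_e(u)$ in total over the two states of $e$. So Lemma 4.3 applies, with tables in place of types and $H=r(u_0)/2$. It yields a random $A$-colorable graph with at most $L$ edges.

Fix such a graph. For uniform $u$, the best actions form a uniform random coloring, independent of the gaps. The gaps are independent, and each exceeds $z$ with probability $(1-z)^A$. The smallest of at most $2L$ gaps thus has mean at least $1/(2AL+1)$.

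We show by induction on the number of vertices that a uniform coloring of an $A$-colorable graph with $t$ edges is proper with probability at least $3^{-t}$.

- If some vertex has degree $d<A$, color it last. This costs a factor of at least $1-d/A\ge1/(d+1)\ge3^{-d}$.
- Otherwise there are at most $2t/A$ vertices, and a single proper coloring has probability at least $A^{-2t/A}\ge3^{-t}$.

Hence $\min_eZ_e$ has mean at least $1/\kappa'$. The Chernoff and union bounds from Theorem 4.5, with $\delta=1/2$, give $\bar r\ge H/(2\kappa')$. ∎

**Proposition A.2.** *Consider yes/no users as in Section 2, but let providers observe different features, each able to reveal his own. Suppose every provider satisfies the inequality in Definition 2.2 with all $\lambda_{j,i}\ge1/n$, and the population satisfies (3). In every equilibrium of the anonymous game, each user is within the bound of Theorem 4.6, with $\bar r$ replaced by $2k\varepsilon$, of the common-information benchmark of CGRS.*

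*Proof.* Let $V_i^j$ be user $i$'s utility from learning provider $j$'s feature. Let $r_j(\theta)$ be the regret of provider $j$'s rule against his own feature, and put $r=\min_jr_j$. The proof of Theorem 4.6 applies to this $r$, with each leaf using the feature of its own provider.

If provider $j$ deviates to full revelation, no user loses, and each of his customers gains at least $r_j(\theta_i)\ge r(\theta_i)$. In equilibrium, his customers therefore contribute at most $2\varepsilon$ to $\frac1n\sum_ir(\theta_i)$. Summing over providers bounds this average by $2k\varepsilon$.

Finally, user $i$ receives
$$\max_j\big(V_i^j-r_j(\theta_i)\big)\ge\min_jV_i^j-r(\theta_i).$$
Every provider can simulate a common garbling, so the benchmark of CGRS is at most $\min_jV_i^j$. ∎
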